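# HOW MANY MASKS DOES A POINTWISE DETECTOR NEED TO FIND A FAINT JUMP IN A REGRESSION SURFACE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the power of a jump detector depends on the number of linear masks it evaluates to classify each design point. The masks and the decision rule are arbitrary. The surface is observed with Gaussian noise on a square grid of $n$ points and is Lipschitz away from smooth jump location curves. The jump magnitude $a$ lies in a polynomial range below $n^{-1/4}$; for curves of bounded curvature the range is $a=n^{-\zeta}$ with $1/4<\zeta<2/7$. Let $m_0=C_*\sigma^2L^2/(na^4)$, where $\sigma^2$ is the noise variance, $L$ is the Lipschitz constant after removal of a plane, and $C_*\in(340,403)$ is given by a one-dimensional variational problem. With $\sigma,L,a$ known and a vanishing proportion of false detections, $(1+o(1))m_0\log m_0$ preassigned, possibly random, masks per point are necessary and sufficient to find almost all jump points. Choosing masks sequentially removes the logarithm. In both cases we find the exact limit of the minimax proportion of missed jumps as a function of the budget.

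*Key Words:* Edge detection; Filter bank; Jump regression surface; Minimax constant; Rotational difference kernel; Sequential search; Sobel edge detector.

## 1 Introduction

This paper studies the tradeoff between the work that a jump detector does at a design point and its power. Most detectors of jump location curves (JLCs), which are called step edges in image processing, compute a few weighted sums of the observations around each point and decide from these whether the point lies on a JLC. The arrays of weights are called *masks*. A faint jump shows only in a long mask aligned with the JLC. Since the direction of the JLC is unknown, many masks must then be tried.

In the statistical literature, Müller and Song (1994) and Qiu (1997) maximized a difference of one-sided kernel averages over all directions. Bengs *et al.* (2019) derived confidence sets from that criterion. Qiu and Yandell (1997) used local least squares planes. Minimax rates for locating jumps of fixed magnitude were given by Korostelev and Tsybakov (1993) and, for jump sets with corners and crossings, by Henneuse (2024). Our starting point is Qiu (2002), who proved that two directions give consistency for a fixed surface, away from singular points and the boundary. He then proposed a version with $m$ directions, pointed out that $m$ governs a tradeoff between computation and power, and examined this tradeoff by simulation.

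In image processing, Canny (1986) optimized the cross section of a mask of known direction and recommended elongated masks in several directions. Steerable filters produce many directions from few masks (Freeman and Adelson 1991; Perona 1995). Jacob and Unser (2004) optimized such filters within given families, and Püspöki *et al.* (2017) bounded the accuracy with which they estimate the direction of a known pattern. Arias-Castro *et al.* (2005) and Ofir *et al.* (2020) studied detection thresholds and fast searches for faint geometric objects and edges.

These works either do not count masks or restrict their form. To our knowledge, the best power obtainable from $m$ arbitrary masks has not been determined, even in order of magnitude. We determine it, with its constant, for Gaussian errors on a regular grid and for surfaces that are Lipschitz away from smooth JLCs. For example, suppose the JLCs have bounded curvature and $m=n^{\omega}$ with $0<\omega<1/7$. Then the smallest jump that $m$ preassigned masks per point can detect, with vanishing proportions of false and missed detections, is

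$$
(1+o(1))\left(\frac{C_*\sigma^2L^2\log m}{nm}\right)^{1/4},\qquad 4.29<C_*^{1/4}<4.48. \tag{1.1}
$$

We also find the exact power when each mask may depend on the earlier responses at the same point. This covers any numerical maximization over directions, and it saves only a logarithmic factor. Finally, the $m$-direction procedure of Qiu (2002), with windows elongated along the JLC, attains the order in (1.1). Masks are counted separately at each design point, so these results do not bound the running time of algorithms that share work between points.

Several tools come from elsewhere. The lower bounds use the Plancherel identity behind ridgelets (Candès 1999), duality as in optimal recovery (Donoho 1994), a truncated second moment (Ingster and Suslina 2003), and the averaging of information under the null hypothesis used in adaptive sensing (Arias-Castro 2012; Arias-Castro *et al.* 2013). The procedures use random linear sketches (Charikar *et al.* 2004) and successive elimination (Haupt *et al.* 2011). Logarithmic gains from adaptivity are familiar in sparse recovery (Indyk *et al.* 2011; Malloy and Nowak 2014). The new elements are the exact amount of information that one mask can carry about a jump of unknown direction, and a family of masks that extracts this amount against every Lipschitz background.

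Section 2 gives the model and the procedures. Section 3 states the theorems. The constant $C_*$ is bounded in Section 4, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 The Jump Detection Procedures

### 2.1 Model, Masks and Performance Measurement

We observe

$$
Z_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}
$$

where the $x_i$ are the centers of $n$ equal square pixels that partition $[0,1]^2$, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. The constants $\sigma>0$, $0<L\le B$, $\gamma>1$ and $0<\rho<1/4$ are fixed. The jump magnitude $a=a_n$ tends to zero.

Let $\Omega_n$ be the set of design points in $[\rho,1-\rho]^2$, and let $O(x)$ be the open disc of radius $\rho$ around $x$. Write $g\in\mathrm{Lip}(b)$ if $g(z)-b\cdot z$ is $L$-Lipschitz on $O(x)$. Put $d_n=(2n)^{-1/2}$.

A point $x\in\Omega_n$ is a *continuity point* if $f\in\mathrm{Lip}(b)$ for some vector $b$ with $|b|\le B$. It is a *jump point* if there are such a vector $b$, functions $f_+,f_-\in\mathrm{Lip}(b)$, orthonormal coordinates $(s,u)$ with origin $x$, and a continuous function $\phi$, such that in $O(x)$:

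(i) $|\phi(s)|\le d_n+B|s|^\gamma$;

(ii) $f=f_+$ where $u>\phi(s)$, and $f=f_-$ where $u<\phi(s)$;

(iii) $f_+-f_-\ge a$ and $f_-\le f\le f_+$ where $u=\phi(s)$.

Curves of bounded curvature correspond to $\gamma=2$. We denote the sets of continuity points and jump points by $\mathcal C(f)$ and $\mathcal D(f)$. No global condition is put on $f$, so the number and arrangement of the JLCs are arbitrary. Points in neither set, such as those near a crossing, are not scored.

For a detected set $\hat D\subset\Omega_n$, define

$$
\alpha=\sup_f\frac{E_f|\hat D\cap\mathcal C(f)|}{|\Omega_n|},\qquad
\beta=\sup_{f:\,\mathcal D(f)\ne\emptyset}\frac{E_f|\mathcal D(f)\setminus\hat D|}{|\mathcal D(f)|}. \tag{2.2}
$$

These are worst-case versions of the false and missed proportions in the performance measurement of Qiu (2002).

A *mask* is any vector $k\in\mathbb R^n$, and its *response* is $\langle k,Z\rangle$. A *sequential detector* evaluates finitely many masks at each $x\in\Omega_n$, one after another. Each mask, the decision to stop, and the decision whether $x\in\hat D$ may depend on $x$, on the earlier responses at $x$, and on random numbers independent of the data. The detector is *fixed* if its masks and their number do not depend on the responses. If $m_x$ masks are evaluated at $x$, the *cost* of the detector is

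$$
\sup_f|\Omega_n|^{-1}\sum_{x\in\Omega_n}E_f\,m_x .
$$

Detectors may use the values of $\sigma$, $L$, $B$ and $a$. The Sobel detector is fixed and has cost 2. Any pixel classifier whose first layer consists of $m$ linear units is a fixed detector of cost $m$.

Let $\hat U(\xi)=\int U(u)e^{-\mathrm i\xi u}du$ and $\mathcal E(U)=(2\pi)^{-1}\int|\xi|^3|\hat U(\xi)|^2d\xi$. Define

$$
C_*=\inf\Big\{\mathcal E(U):\ U\in C_c^\infty(\mathbb R)\text{ real and even},\ U(0)=2,\ \|U\|_1\le1,\ \textstyle\int U=0\Big\}, \tag{2.3}
$$

$$
m_0=\frac{C_*\sigma^2L^2}{na^4}. \tag{2.4}
$$

The order of $m_0$ has a simple explanation. A Lipschitz background can cancel the jump outside a strip of width about $w=a/L$. A window of that width rises above the noise only if its length is of order $m_0w$, and it must then be aligned to within an angle of order $1/m_0$.

### 2.2 Masks That Cover Many Directions at Once

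Fix $x\in\Omega_n$ as origin. Measure lengths in units of $w$ and heights in units of $a$, so that the jump bound and the Lipschitz constant both equal 1. A pixel then has side $\delta=1/(w\sqrt n)$. Let $\bar f$ be the function that equals the rescaled value $f(x_i)/a$ on the $i$th pixel $P_i$. For a kernel $v$ with pixelwise average $\bar v$, put

$$
Y(v)=a^{-1}\sum_iZ_i\int_{P_i}v+\sigma_0\mathcal W'(v-\bar v),\qquad \sigma_0^2=\frac{\sigma^2\delta^2}{a^2}=\frac{m_0}{C_*},
$$

where $\mathcal W'$ is a simulated Gaussian white noise. Evaluating $Y(v)$ takes one mask. A comparison of covariances shows that

$$
Y(v)=\int v\bar f+\sigma_0\mathcal W(v) \tag{2.5}
$$

for a standard white noise $\mathcal W$.

Fix $\epsilon>0$ and put $m_1=(1+\epsilon)m_0$. By slightly compressing a near minimizer in (2.3), choose an even $U\in C_c^\infty$ with

$$
U(0)=2,\qquad \textstyle\int U=0,\qquad \|U\|_1<1,\qquad \mathcal E(U)<(1+\epsilon)C_*. \tag{2.6}
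$$

Let $Q=2\lceil\exp\sqrt{\log n}\,\rceil$, $J=\lceil(\log\log n)^2\rceil$ and $\eta=(\log n)^{-2}$. At *stage* $j=1,\dots,J+1$ we use

$$
M=\lceil m_0\rceil Q^{3j},\quad \Theta_j=\{\pi i/M:0\le i<M\},\quad r=\frac MQ,\quad r'=\frac M{\log n},\quad \Lambda_0=\log\frac{r'}r .
$$

In coordinates $(s,u)$ rotated by the angle $\theta$, define

$$
v_\theta=-\chi(s)U'(u),\qquad \chi(s)=\frac{1\{r\le|s|\le r'\}}{2\Lambda_0|s|},\qquad R(\theta)=Y(v_\theta). \tag{2.7}
$$

Thus $R(\theta)$ is a rotational difference kernel statistic. Evaluating it for every $\theta\in\Theta_j$ would cost too much, so we evaluate random combinations instead. For $\theta,\theta'\in\Theta_j$ let

$$
\Sigma(\theta,\theta')=\frac1\Lambda\sum_k\frac{\cos k(\theta-\theta')}{r+|k|},\qquad \Lambda=\sum_k\frac1{r+|k|}, \tag{2.8}
$$

where $k$ runs over the odd integers with $|k|<M$. This matrix is positive definite and has unit diagonal.

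A *probe* of a set $S\subset\Theta_j$ with precision $t$ has three steps.

1. Put $\mu=|S|/M$, $V_0=(\mu+\eta)m_1/2$ and $q=\lceil tV_0\rceil$. Draw independent vectors $G_1,\dots,G_q\sim N(0,\Sigma)$, and evaluate $X_i=G_i^T\Sigma^{-1}(1_SR)$. By linearity, each $X_i$ takes one mask.
2. If $|X|^2=\sum_iX_i^2$ exceeds $qV_0$, raise an *alarm*: put $x$ in $\hat D$ and stop.
3. Otherwise, for $\theta\in S$, let $\hat R(\theta)$ be $q^{-1}\sum_iG_i(\theta)X_i$ plus a simulated $N(0,\,1/t-|X|^2/q^2)$ variable. This variance is nonnegative by step 2.

### 2.3 The Two Detectors

Let $t_*=2(1+\epsilon)\log m_0$. The **fixed detector** probes $S=\Theta_1$ with precision $t_*$. It puts $x$ in $\hat D$ if there is an alarm or if $|\hat R(\theta)|\ge1$ for some $\theta\in S$.

The **sequential detector** uses a step $\Delta>0$ and a *barrier*, by which we mean a nondecreasing function $h:[0,\infty)\to[0,\infty]$ such that $h(t)-t/2$ is bounded below. For $\theta\in[0,\pi)$, let $\theta_j$ be the largest element of $\Theta_j$ not exceeding $\theta$. Start with $A_0=[0,\pi)$. At stage $j\le J$, probe $A_{j-1}\cap\Theta_j$ with precision $\Delta$, call the output $\hat R_j$, and keep the directions

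$$
A_j=\Big\{\theta\in A_{j-1}:\ \Big|\Delta\sum_{i\le j}\hat R_i(\theta_i)\Big|\ge h(j\Delta)\Big\}. \tag{2.9}
$$

At stage $J+1$, probe $A_J\cap\Theta_{J+1}$ with precision $t_*$ and decide as the fixed detector does.

## 3 Optimality of the Detected Jumps

Let $W$ be a standard Brownian motion and let $\mathcal L_t=e^{-t/2}\cosh W_t$. For $\tau\ge0$ define

$$
\Pi(\tau)=\inf\{E\mathcal L_T:\ ET\le2\tau\}, \tag{3.1}
$$

where $T$ ranges over stopping times that may use independent random numbers. Appendix A shows that

$$
e^{-\tau}\le\Pi(\tau)\le e^{-\tau+\sqrt{2\tau}}. \tag{3.2}
$$

**Theorem 3.1** In the setting of Section 2.1, suppose that

$$
a=n^{-\zeta+o(1)},\qquad \frac14<\zeta<\frac{\gamma}{3\gamma+1}, \tag{3.3}
$$

and fix $\tau>0$.

(i) Every sequence of fixed detectors with cost at most $\tau m_0\log m_0$ and $\alpha\to0$ satisfies $\liminf\beta\ge(1-\tau)_+$. Some such sequence has $\beta\to(1-\tau)_+$.

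(ii) Every sequence of sequential detectors with cost at most $\tau m_0$ and $\alpha\to0$ satisfies $\liminf\beta\ge\Pi(\tau)$. Some such sequence has $\beta\to\Pi(\tau)$.

For the attaining sequences, the same limits bound the probability of missing each individual jump point, uniformly in the point and in $f$.

The lower bounds are proved in Appendix B. Appendix C shows that random mixtures of the detectors in Section 2.3 and the empty detector attain them.

**Remark 3.1** Let $m=n^{\omega+o(1)}$ with $0<\omega<(\gamma-1)/(3\gamma+1)$, and let $a=c\{C_*\sigma^2L^2\log m/(nm)\}^{1/4}$ for a constant $c>0$. Then (3.3) holds and $m/(m_0\log m_0)\to c^4$. The smallest limiting missed proportion for fixed detectors of cost $m$ is therefore $(1-c^4)_+$, which gives (1.1).

**Remark 3.2** The tilt $b$ does not change which surfaces are Lipschitz, only how $L$ is measured. If $b=0$ is required in the definitions, the upper bounds hold unchanged. The lower bounds then hold with $m_0/4$ in place of $m_0$, because the surfaces in Appendix B are $2L$-Lipschitz on each side of the JLC.

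The next theorem gives orders of magnitude without (3.3). Consider the $m$-direction procedure of Qiu (2002), with $m\ge2$ equally spaced directions and uniform kernels integrated over each pixel. Let each one-sided window have width $p_n=a/\{8(L+B)\}$ across the trial direction and length $h_n=mp_n/10$ along it. Put $x$ in $\hat D$ if, in some direction, the two window averages differ by at least $3a/8$.

**Theorem 3.2** Suppose that $a\to0$ and $na^2/\log n\to\infty$.

(i) If sequential detectors of cost $m$ have $\alpha\to0$ and $\beta\to0$, then $m/m_0\to\infty$.

(ii) If $(ma)^\gamma=o(a)$, then for large $n$ the $m$-direction procedure has $\alpha+\beta\le3m\exp(-cm/m_0)$, where $c>0$ depends only on $B/L$.

Under these assumptions, a bounded number of masks can give $\alpha,\beta\to0$ if and only if $n^{1/4}a\to\infty$, and in that case the two Sobel directions suffice. Under (3.3), a constant multiple of $m_0\log m_0$ directions suffices, which is the optimal order for fixed detectors. The ratio $h_n/p_n$ here grows with $m$. The opposite condition $h_n/p_n\to0$ in Qiu (2002) was designed for curves that are only Lipschitz.

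## 4 Numerical Bounds for the Constant

Let $U\in C_c^\infty$ be even with $\int U=0$ and $U(0)>0$. With $y=U(0)/(2\|U\|_1)$, the function $2U(\cdot/y)/U(0)$ is admissible in (2.3). Since $\mathcal E(U(\cdot/y))=y^{-2}\mathcal E(U)$, we obtain $C_*U(0)^4\le16\|U\|_1^2\mathcal E(U)$.

If $\int U\ne0$, subtract $(\int U)g(\cdot/y)/y$ from $U$, where $g\in C_c^\infty$ is an even density, and let $y\to\infty$. This gives

$$
C_*U(0)^4\le16\Big(\|U\|_1+\Big|\int U\Big|\Big)^2\mathcal E(U) \tag{4.1}
$$

for all even $U\in C_c^\infty$, and by approximation for all even Schwartz functions. The choice $U(u)=e^{-u^2/2}$ has $\mathcal E(U)=1$ and gives $C_*\le128\pi$.

Conversely, the positive part of an admissible $U$ has integral at most $1/2$. Hence

$$
1\le U(0)-2\int_{-1/4}^{1/4}U=\frac1{2\pi}\int\hat U(\xi)\Big(1-\frac{\sin(\xi/4)}{\xi/4}\Big)d\xi .
$$

By the Cauchy–Schwarz inequality,

$$
1\le\frac{\mathcal E(U)}{16\pi}\int_0^\infty\frac{(y-\sin y)^2}{y^5}\,dy=\frac{\mathcal E(U)}{16\pi}\cdot\frac{4\log2-1}{12}.
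$$

Therefore

$$
340<\frac{192\pi}{4\log2-1}\le C_*\le128\pi<403 .
$$

In particular, taking $U$ in (2.7) to be a Gaussian corrected by a wide shallow negative lobe loses less than 5% in detectable jump magnitude.

## 5 Concluding Remarks

For smooth JLCs and in the range (3.3), the tradeoff raised by Qiu (2002) has an exact answer in terms of the single number $m_0$. Neither a different shape of mask nor a nonlinear decision rule improves the order achieved by equally spaced difference kernels, and a sequential search saves only a logarithm.

The results have several limitations. The optimal detectors serve to establish the constant. Their error terms decrease slowly, they use the values of $\sigma$, $L$ and $a$, and the arithmetic that combines the responses is not counted. The criterion (2.2) concerns detection and does not measure the thickness of the detected curves. We have not found the exact power when $m_0$ is bounded, when $\zeta\ge\gamma/(3\gamma+1)$, or when the JLCs are only Lipschitz. Edge linking and multiscale algorithms that reuse sums across points call for a different measure of cost.

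# Appendix

## A Properties of the Function $\Pi$

The function $\Pi$ is nonincreasing. It is convex because stopping times can be mixed, and so it is continuous on $(0,\infty)$. Since $\mathcal L_T\ge e^{-T/2}$, Jensen's inequality gives the first bound in (3.2).

For $y>0$, let $T_y$ be the first time that $t/2-|W_t|=y$. Then $e=E(T_y\wedge t)$ satisfies $e/2\le y+\sqrt e$. Hence $ET_y\le4y+4$, and $ET_y\le2\tau$ when $y=\tau-\sqrt{2\tau}>0$. Since $\mathcal L_{T_y}\le e^{-y}$, the second bound in (3.2) follows for $\tau>2$. For $\tau\le2$ it is trivial.

**Lemma A.1** For every integrable stopping time $T$ and every $H>1$,

$$
E\min(\mathcal L_T,H)\ge\Pi(ET/2+2/H).
$$

*Proof.* Let $T'=\inf\{t\ge T:\mathcal L_t\le H\}$, so that $\mathcal L_{T'}=\min(\mathcal L_T,H)$. We have $\mathcal L_{T+t}\le\mathcal L_T\exp(|W_{T+t}-W_T|-t/2)$. The bound on $ET_y$ therefore gives

$$
E(T'-T)\le4E\big[\{1+\log(\mathcal L_T/H)\}1\{\mathcal L_T>H\}\big]\le4E\mathcal L_T/H\le4/H .
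$$

Now use $T'$ in (3.1). ∎

For a barrier $h$, let $T_h=\inf\{t\ge0:|W_t|<h(t)\}$. Since $h(t)\ge t/2-C$, this time has an exponential tail.

**Lemma A.2** For every integrable stopping time $T$ and every $\epsilon>0$, there is a finite mixture of times $T_h$ whose mean is at most $ET+\epsilon$ and for which the mean of $\mathcal L$ at stopping is at most $E\mathcal L_T+\epsilon$.

*Proof.* By a separating line argument in the plane, it suffices to show for each $c>0$ that $E(\mathcal L_T+cT)$ has the same infimum $v$ over the times $T_h$ as over all stopping times. We use the usual construction of a stopping region (see Peskir and Shiryaev 2006).

For $y\in[0,\infty)^2$, write $|y|=y^{(1)}+y^{(2)}$ and $y_t=e^{-t/2}(y^{(1)}e^{W_t},y^{(2)}e^{-W_t})$. Put

$$
g(y)=\sup_T\{|y|-E|y_T|-cET\}.
$$

Each expression in braces is affine in $y$ with slopes in $[0,1]$. So $g$ is convex, Lipschitz, symmetric and nondecreasing in each coordinate, and $0\le g(y)\le|y|$.

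Start from $y=(1/2,1/2)$, so that $|y_t|=\mathcal L_t$. If $|z'|\le|z|$, then $(e^{z'},e^{-z'})$ lies coordinatewise below a convex combination of $(e^z,e^{-z})$ and $(e^{-z},e^z)$. Thus $g(y_t)$ is nondecreasing in $|W_t|$, and it is nonincreasing in $t$ for a given value of $W_t$. It follows that $g(y_t)<\epsilon$ if and only if $|W_t|<h(t)$, where $h$ is nondecreasing and $h(t)\ge t/2+\log\epsilon$.

Take $T$ with $E(\mathcal L_T+cT)\le v+\epsilon'$. Continuing after $T$ by a nearly optimal rule lowers this expectation by almost $Eg(y_T)$. The Lipschitz property allows such rules to be chosen from a countable family. Hence $Eg(y_T)\le\epsilon'$ and $P(T<T_h)\le\epsilon'/\epsilon$.

Replacing $T$ by $T\wedge T_h$ raises the expectation by at most $Eg(y_{T_h})\le\epsilon$. Therefore

$$
E\big[(\mathcal L_{T_h}+cT_h)1\{T\ge T_h\}\big]\le v+\epsilon'+\epsilon .
$$

Letting $\epsilon'\to0$ gives $E(\mathcal L_{T_h}+cT_h)\le v+\epsilon$, and $\epsilon$ is arbitrary. ∎

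## B Proof of the Lower Bounds in Theorem 3.1

We work in the original units and assume only that $a\to0$ and $na^2/\log n\to\infty$. The first lemma gives the least favorable cross section of a jump.

**Lemma B.1** There are $c\in[-1,1]$ and an odd function $\psi$ with $\psi(0+)=1/2$, such that $\psi(u)+cu$ is 1-Lipschitz on $(0,\infty)$ and

$$
\Big(\int\psi\kappa\Big)^2\le\frac1{\pi C_*}\int_0^\infty\xi|\hat\kappa(\xi)|^2d\xi\qquad\text{for all real }\kappa\in C_c^\infty. \tag{B.1}
$$

*Proof.* By (4.1) and the inequality $2\sqrt{yz}\le y+z$, every even $U\in C_c^\infty$ satisfies

$$
|U(0)|\le\|U\|_1+\Big|\int U\Big|+\{\mathcal E(U)/C_*\}^{1/2}.
$$

By the Hahn–Banach theorem, a linear functional bounded by a sum of seminorms is a sum of functionals bounded by the individual seminorms. So

$$
U(0)=\int gU+c\int U+\ell(U),
$$

where $g$ is even, $\|g\|_\infty\le1$, $|c|\le1$ and $\ell(U)^2\le\mathcal E(U)/C_*$. Put $\psi(u)=\frac12\operatorname{sgn}u-cu-\int_0^ug$.

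An odd $\kappa$ equals $-U'$ for an even $U\in C_c^\infty$, and then $\int\psi\kappa=\ell(U)$. This proves (B.1) for odd $\kappa$. Adding an even part leaves the left side unchanged and cannot decrease the right side. ∎

The next lemma bounds the information in one mask. Write $e_\theta=(\cos\theta,\sin\theta)$, and identify a surface with the vector of its values at the design points.

**Lemma B.2** There are surfaces $f_{\theta,p}$, for $\theta\in[0,2\pi)$ and $p\in\mathbb R$, such that

$$
\mathcal D(\pm f_{\theta,p})=\{x\in\Omega_n:|x\cdot e_\theta-p|\le d_n\}.
$$

Moreover, there is $\lambda=(2+o(1))/m_0$ such that, for every $x\in\Omega_n$, every $|t|\le d_n$ and every $k\in\mathbb R^n$,

$$
\frac1{2\pi}\int_0^{2\pi}\langle k,f_{\theta,\,x\cdot e_\theta+t}\rangle^2d\theta\le\lambda\sigma^2|k|^2. \tag{B.2}
$$

*Proof.* Let $a'=a+4Ld_n=(1+o(1))a$ and $g(u)=a'\psi(Lu/a')$. Let $g_\theta(u)$ be the average of $g(u+z\cdot e_\theta)$ over $z$ in a pixel centered at 0. Then $g_\theta$ is odd, $g_\theta(u)+cLu$ is $L$-Lipschitz on $[d_n,\infty)$, and $g_\theta(d_n)\ge a'/2-2Ld_n=a/2$. Define

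$$
f_{\theta,p}(z)=\operatorname{sgn}(u)\,g_\theta(\max\{|u|,d_n\}),\qquad u=z\cdot e_\theta-p .
$$

Since $|c|\le1$, the functions $f_\pm=\pm g_\theta(\max\{\pm u,d_n\})$ lie in $\mathrm{Lip}(-cLe_\theta)$. So every point of $\Omega_n$ within $d_n$ of the line $u=0$ is a jump point. No other point is, because a jump point has a discontinuity within distance $d_n$.

Let $|k|=1$ and $u_i=x_i\cdot e_\theta-p$. We split $\langle k,f_{\theta,p}\rangle$ into $\sum_ik_ig_\theta(u_i)$ and a remainder. If $K=nk_i$ on pixel $i$, then $\|K\|_2^2=n$ and

$$
\sum_ik_ig_\theta(u_i)=\int K(z)g(z\cdot e_\theta-p)\,dz .
$$

The projection of $K$ on the direction $e_\theta$ has Fourier transform $\hat K(\xi e_\theta)$. For smooth compactly supported $K$, inequality (B.1) therefore bounds the square of the last integral, for every $p$, by

$$
\frac{a'^4}{\pi C_*L^2}\int_0^\infty\xi|\hat K(\xi e_\theta)|^2d\xi .
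$$

By Plancherel's identity in polar coordinates, the average over $\theta$ is $2a'^4\|K\|_2^2/(C_*L^2)$. The averaged bound extends to our $K$ by mollification, and it equals $(2+o(1))\sigma^2/m_0$.

The remainder is at most $Ca\sum_i|k_i|1\{|u_i|\le d_n\}$. Let $p=x\cdot e_\theta+t$ and $l_i=1+\sqrt n\,|x_i-x|$. The proportion of angles for which $|u_i|\le d_n$ is at most $C/l_i$. For each angle, $\sum_il_i^{-1}1\{|u_i|\le d_n\}\le C\log n$. By the Cauchy–Schwarz inequality with weights $l_i$, the mean square of the remainder is $O(a^2\log n)=o(na^4)$. This proves (B.2). ∎

Integrate the inequality $\sum_{x\in\mathcal D(f)}P_f(x\notin\hat D)\le\beta|\mathcal D(f)|$ over $f=\pm f_{\theta,p}$ with respect to $d\theta\,dp$. The result is

$$
\beta\ge\frac1{|\Omega_n|}\sum_{x\in\Omega_n}\mathbb E_x\,P_f(x\notin\hat D), \tag{B.3}
$$

where $\mathbb E_x$ averages over $f=\pm f_{\theta,x\cdot e_\theta+t}$, with the sign, $\theta$ and $t\in[-d_n,d_n]$ independent and uniform. Under $f=0$ every point is a continuity point. So the average over $x$ of $P_0(x\in\hat D)$ is at most $\alpha$, and the average of $E_0m_x$ is at most the cost $m$.

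**Fixed detectors.** Assume $m_0\to\infty$. Fix $x$ and condition on the random numbers. Let $\nu$ be the projection of $f/\sigma$ on the span of the masks. Let $l_\nu=\exp(\langle\nu,Z\rangle/\sigma-|\nu|^2/2)$ be the likelihood ratio of the responses against $f=0$. By (B.2), $\mathbb E_x|\nu|^2\le\lambda m_x$.

Fix $0<\epsilon<1$, call $\nu$ *small* if $|\nu|^2\le2(1-\epsilon)\log m_0$, and put $H=m_0^{1-\epsilon/2}$. Chebyshev's inequality gives $P_f(l_\nu>H)=o(1)$ uniformly over small $\nu$. Let

$$
\bar l=\mathbb E_x\big[l_\nu1\{\nu\text{ small},\ l_\nu\le H\}\big],
$$

and let $\nu'$ be an independent copy of $\nu$. By (B.2), the conditional probability of $\langle\nu,\nu'\rangle>1$ given $\nu$ is at most $\lambda|\nu|^2$. Hence, for large $n$,

$$
E_0\bar l^{\,2}\le\mathbb E_x\big[1\{\nu\text{ small}\}\min(e^{\langle\nu,\nu'\rangle},H)\big]\le e+2H\lambda\log m_0\le3 .
$$

The Markov and Cauchy–Schwarz inequalities now give

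$$
\mathbb E_xP_f(x\in\hat D)\le\frac{\lambda m_x}{2(1-\epsilon)\log m_0}+\{3P_0(x\in\hat D)\}^{1/2}+o(1).
$$

Average over the random numbers and over $x$. If $m\le\tau m_0\log m_0$, then (B.3) yields $\beta\ge1-\tau/(1-\epsilon)-\sqrt{3\alpha}-o(1)$. This proves the lower bound in (i).

**Sequential detectors.** Fix $x$. By Gram–Schmidt orthogonalization, omitting masks in the span of earlier ones, we may assume that the masks $k_1,k_2,\dots$ are orthonormal. Under $f=0$, each $\langle k_j,Z\rangle/\sigma$ is then standard normal given the past. Under $\pm f$, its conditional mean is $\pm\nu_j$, where $\nu_j=\langle k_j,f\rangle/\sigma$.

The equal mixture of $f$ and $-f$ therefore has likelihood ratio

$$
e^{-T/2}\cosh\Big(\sum_j\nu_j\langle k_j,Z\rangle/\sigma\Big),\qquad T=\sum_j\nu_j^2 .
$$

Under $f=0$ we can generate the $j$th response from the next increment of $W$ over a time interval of length $\nu_j^2$, or from an independent normal variable if $\nu_j=0$. Then $T$ is a stopping time and the likelihood ratio is $\mathcal L_T$. By Lemma A.1, the mixture's probability of missing $x$ is

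$$
E_0\big[\mathcal L_T1\{x\notin\hat D\}\big]\ge\Pi(E_0T/2+2/H)-HP_0(x\in\hat D).
$$

The law of the masks under $f=0$ does not involve $(\theta,t)$. So (B.2) gives $\mathbb E_xE_0T\le\lambda E_0m_x$. By (B.3) and the convexity and monotonicity of $\Pi$,

$$
\beta\ge\Pi(\lambda m/2+2/H)-H\alpha\qquad\text{for every }H>1. \tag{B.4}
$$

Letting $n\to\infty$ and then $H\to\infty$ proves the lower bound in (ii). ∎

## C Proof of the Upper Bounds in Theorem 3.1

We use the units of Section 2.2 and keep $\epsilon$, $U$, $h$ and $\Delta$ fixed until the last step. All constants and $o(1)$ terms are uniform in $f$, $x$ and the stage. An event is *negligible* if its probability is $O(1/Q)$. Condition (3.3) implies, at every stage,

$$
m_0=n^{4\zeta-1+o(1)},\quad Q=m_0^{o(1)},\quad M=m_0^{1+o(1)},\quad r\ge m_0Q^2,\quad \delta+\frac{(wr')^\gamma}{w}=O(n^{-c}) \tag{C.1}
$$

for some $c>0$. In particular, for large $n$ the kernels lie well inside $O(x)$. We write $\bar R(\theta)=\int v_\theta\bar f$.

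For a function $F$ on $\Theta_j$, let $\|F\|_*^2=F^T\Sigma^{-1}F$, with the Hermitian extension for complex $F$. The $M$ vectors $e^{\mathrm ik\theta}$, with $k$ odd and $|k|<M$, are orthogonal eigenvectors of $\Sigma$. With $\hat F(k)=M^{-1}\sum_\theta F(\theta)e^{-\mathrm ik\theta}$, this gives for large $n$

$$
\|F\|_*^2=\Lambda\sum_k(r+|k|)|\hat F(k)|^2,\qquad \frac1Q\sum_\theta|F(\theta)|^2\le\|F\|_*^2\le2\Lambda\sum_\theta|F(\theta)|^2. \tag{C.2}
$$

Here $1\le\Lambda\le\log(1+Q)=(1+o(1))\Lambda_0$.

**Lemma C.1** Let $U$ be any fixed even Lipschitz function of compact support. Let $\chi$ be a probability density and $v=-\chi(s)U'(u)$. Suppose that a rectangle with center $x$ and sides parallel to the $(s,u)$ axes lies in $O(x)$ and contains the $\delta$-neighborhood of the support of $v$. Put $b_U=\|U\|_1+(B/L)|\int U|$.

(a) If $x$ is a continuity point, then $|\int v\bar f|\le b_U+C\delta$.

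(b) Let $x$ be a jump point, and let $d\le1/2$ be less than the half-height of the rectangle. Suppose that the parts of the rectangle with $u\ge d$ and $u\le-d$ lie strictly on the $f_+$ and $f_-$ sides of the JLC, respectively. If $\iota=\int_{|u|\le d+\delta}|U'|$ is at most $U(0)$, then

$$
\int v\bar f\ge(1-2d)U(0)-\iota-b_U-C\delta .
$$

*Proof.* For (a), replace $\bar f$ by $f$ with error $O(\delta)$, and integrate by parts in $u$.

For (b), fix $s$ and let $c(s)=(f_+-f_-)(s,0)$. The segment $\{s\}\times[-d,d]$ meets the JLC, and $f_+-f_-$ is 2-Lipschitz. So $c(s)\ge1-2d$. Let $f^0$ equal $f_+$ for $u>0$ and $f_-$ for $u\le0$. Integration by parts gives

$$
-\int U'f^0\,du\ge c(s)U(0)-b_U .
$$

The difference $|\bar f-f^0|$ is at most $C\delta$ when $|u|>d+\delta$, and at most $c(s)+2d+C\delta$ otherwise. Hence

$$
-\int U'\bar f\,du\ge c(s)\{U(0)-\iota\}-2d\iota-b_U-C\delta .
$$

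Insert $c(s)\ge1-2d$ and integrate against $\chi$. ∎

From here on, $U$ is the function in (2.6). The next lemma shows that at most continuity points the background affects few directions.

**Lemma C.2** All but $o(n)$ of the continuity points satisfy, at every stage,

$$
\sum_{\theta\in\Theta_j}(|\bar R(\theta)|-C\delta)_+^2\le Q^2. \tag{C.3}
$$

*Proof.* Let $F$ be the gradient of $f$ on the union of the discs $O(x)$, $x\in\mathcal C(f)$, and zero elsewhere. It is bounded, and the rescaled square has area $n\delta^2$. So $\|F\|_2^2\le Cn\delta^2$.

Let $e_\theta$ and $e_\theta^\perp$ be the unit vectors of the $s$ and $u$ axes, and put

$$
R_y(\theta)=\int\chi(z\cdot e_\theta)\,U(z\cdot e_\theta^\perp)\,e_\theta^\perp\cdot F(y+z)\,dz .
$$

If $y$ is in the pixel of a continuity point $x$, integration by parts gives $R_y(\theta)=\int v_\theta(z)f(y+z)\,dz$. This is within $C\delta$ of the value $\bar R(\theta)$ at $x$.

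We have $|\hat\chi(t)|\le\min\{1,C/(r|t|)\}$. Since $\int U=0$, we also have $|\hat U(t)|\le C\min(1,|t|)$. Hence, for $\xi\in\mathbb R^2$,

$$
\sum_{\theta\in\Theta_j}|\hat\chi(\xi\cdot e_\theta)\hat U(\xi\cdot e_\theta^\perp)|^2\le C\Big(1+\frac M{r|\xi|}\Big)\min(1,|\xi|^2)\le CQ .
$$

Plancherel's identity gives $\int\sum_\theta R_y(\theta)^2dy\le CQn\delta^2$. Thus the left side of (C.3), summed over continuity points, is at most $CQn$. By Markov's inequality, (C.3) fails at some stage for at most $C(J+1)n/Q=o(n)$ points. ∎

The sharp constant comes from the following calculation.

**Lemma C.3** Let $S$ be the set probed by either detector at some stage, and let $\mu=|S|/M$. Outside a negligible event,

$$
\max_{\theta\in\Theta_j}|R(\theta)-\bar R(\theta)|\le Q^{-1/2},\qquad \|1_S(R-\bar R)\|_*^2\le(1+o(1))(\mu+\eta)\frac{\sigma_0^2\mathcal E(U)}2 .
$$

*Proof.* We have $\|v_\theta\|_2^2\le C/(\Lambda_0^2r)$. By (2.5) and (C.1), $R(\theta)-\bar R(\theta)$ is a centered normal variable with variance at most $C/Q^2$. A union bound gives the first assertion.

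Kernels of different stages have disjoint supports. So $S$ is independent of the noise at the current stage, and we may treat it as fixed.

*Step 1: the spectrum of the noise.* Let $\kappa=-U'$. In polar coordinates $(\ell,\varphi)$, with $-\pi/2\le\varphi<3\pi/2$, put

$$
\tilde v_0=\chi(\ell)\{\kappa(\ell\varphi)-\kappa(\ell(\varphi-\pi))\}.
$$

On the supports of $v_0$ and $\tilde v_0$ we have $\ell-|s|=O(1/\ell)$, and $u$ differs from $\ell\varphi$ or from $-\ell(\varphi-\pi)$ by $O(\ell^{-2})$. Thus $v_0-\tilde v_0=O(\ell^{-3})$, except on a set of area $O(1/r)$ at the ends of the windows, where it is $O(1/r)$. So $\|v_0-\tilde v_0\|_2^2=O(r^{-3})$.

Let $\tilde v_\theta$ be the rotation of $\tilde v_0$ by $\theta$, and let $\tilde R(\theta)=\sigma_0\mathcal W(\tilde v_\theta)$. By (C.2),

$$
E\|1_S(R-\bar R-\tilde R)\|_*^2\le C\Lambda Mm_0r^{-3}=o(1).
$$

The $k$th angular Fourier coefficient of $\tilde v_0$ is $\chi(\ell)\hat\kappa(k/\ell)/(\pi\ell)$ for odd $k$, and zero for even $k$. Hence $\tilde R$ has covariance $\sum_{k\text{ odd}}p_ke^{\mathrm ik(\theta-\theta')}$, where

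$$
p_k=\frac{\sigma_0^2}{2\pi\Lambda_0^2}\int_r^{r'}|\hat\kappa(k/\ell)|^2\ell^{-3}d\ell .
$$

The Riemann sums $\sum_{k\text{ odd}}(2/\ell)|k/\ell||\hat\kappa(k/\ell)|^2$ converge to $2\pi\mathcal E(U)$ as $\ell\to\infty$. Also $\sum_kp_k=\sigma_0^2\|\tilde v_0\|_2^2$. Therefore

$$
\sum_k|k|p_k=(1+o(1))\frac{\sigma_0^2\mathcal E(U)}{2\Lambda_0},\qquad r\sum_kp_k=O\Big(\frac{\sigma_0^2}{\Lambda_0^2}\Big). \tag{C.4}
$$

*Step 2: restriction to $S$.* On $\Theta_j$, write $1_S(\theta)=\sum_l\omega_le^{\mathrm il\theta}$, with $l$ even and $-M<l\le M$. Then $\sum|\omega_l|^2=\mu$.

The function $1_S$ is constant at stage 1, and at later stages it is constant on the cells of the previous grid. So it changes value at most $M/Q^3$ times around the cycle. Parseval's identity for its first differences, together with $|1-e^{\mathrm il\pi/M}|\ge2|l|/M$, gives $\sum l^2|\omega_l|^2\le M^2/Q^3$. Hence $\sum|l||\omega_l|^2\le rQ^{-1/2}$.

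Reducing a frequency modulo $2M$ to the range $(-M,M)$ does not increase its absolute value. By (C.2) and (C.4),

$$
\begin{aligned}
E\|1_S\tilde R\|_*^2&\le\Lambda\sum_kp_k\sum_l|\omega_l|^2(r+|k|+|l|)\\
&\le\Lambda\Big\{\mu\sum_k|k|p_k+(\mu+Q^{-1/2})\,r\sum_kp_k\Big\}\le(1+o(1))(\mu+\eta)\frac{\sigma_0^2\mathcal E(U)}2 .
\end{aligned}
$$

*Step 3: concentration.* The support of each $v_\theta$ meets those of at most $CM/r=CQ$ others. So the covariance matrix of $R$ has norm at most $C/Q$. By (C.2), $\|1_S(R-\bar R)\|_*$ is a function of independent standard normal variables with Lipschitz constant at most $(C\Lambda/Q)^{1/2}\le1$. By Gaussian concentration, it exceeds its mean by $\log n$ only on a negligible event. Since $\log n=o(\sqrt{\eta m_0})$, the lemma follows. ∎

**Lemma C.4** Consider a probe with $t=\Delta$ or $t=t_*$. Condition on $Y$ and on all earlier stages, and put $V=\|1_SR\|_*^2$. There are variables $\Gamma$ and $N(\theta)$ such that each $N(\theta)$ is standard normal and, if there is no alarm,

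$$
\hat R(\theta)=\Gamma R(\theta)+t^{-1/2}N(\theta),\qquad\theta\in S .
$$

Outside a negligible event, $\Gamma=1+o(1)$ and $|X|^2=(1+o(1))qV$.

*Proof.* The case $V=0$ is immediate. Otherwise let $F=1_SR$. The variables $g_i=X_i/\sqrt V$ are standard normal, and $\operatorname{Cov}(G_i,X_i)=F$. So $G_i=Fg_i/\sqrt V+H_i$, with the $H_i$ independent of $g=(g_1,\dots,g_q)$.

The vector $H=\sum_ig_iH_i/|g|$ has the law of $H_1$ and is independent of $g$. Take a further independent standard normal variable $g_0$. Then $G=H+Fg_0/\sqrt V$ is $N(0,\Sigma)$ and independent of $g$, and

$$
\frac1q\sum_iG_iX_i=\Gamma F+\frac{|X|}qG,\qquad \Gamma=\frac{|g|(|g|-g_0)}q .
$$

Given $g$, the sum of $|X|G(\theta)/q$ and the simulated variable in step 3 is $N(0,1/t)$. We call this sum $t^{-1/2}N(\theta)$. If there is an alarm, we put $N(\theta)=G(\theta)$. The last assertion follows from chi-squared concentration, because $q$ exceeds a positive power of $n$. ∎

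Fix $\theta\in[0,\pi)$. Let $N_j$ be the variable $N(\theta_j)$ of stage $j$, or an independent standard normal variable if $\theta_j$ is not probed. The $N_j$ are independent, so we may write $\sqrt\Delta\sum_{i\le j}N_i=W_{j\Delta}$. As long as $\theta$ is retained and there is no alarm, the sum in (2.9) is

$$
\Delta\sum_{i\le j}\hat R_i(\theta_i)=W_{j\Delta}+\Delta\sum_{i\le j}\Gamma_iR_i(\theta_i). \tag{C.5}
$$

Put $\epsilon_1=(1-\|U\|_1)/2>0$.

**False detections.** Let $x$ be a continuity point satisfying (C.3). By (C.1) and (C.2),

$$
\|1_S\bar R\|_*^2\le C\Lambda(Q^2+M\delta^2)=o(\eta m_0).
$$

Lemma C.3 and the strict bound on $\mathcal E(U)$ in (2.6) give $V\le(1-c)V_0$ for some $c>0$, outside a negligible event. By Lemma C.4, the probability of an alarm at any stage is $O(J/Q)$.

Choose $0<\epsilon_2<1$ with $(1+\epsilon)(1-\epsilon_2)^2>1$, and consider the last probe. Outside a negligible event, Lemmas C.1(a), C.3 and C.4 give $|\Gamma R(\theta)|\le1-\epsilon_1$ for all $\theta$. By (C.3), $|\Gamma R(\theta)|\le\epsilon_2$ for all but $O(Q^2)$ directions. Thus the probability that some $|\hat R(\theta)|$ reaches 1 is at most

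$$
2Me^{-t_*(1-\epsilon_2)^2/2}+CQ^2e^{-t_*\epsilon_1^2/2}+o(1),
$$

which tends to zero by (C.1). With Lemma C.2, this proves $\alpha\to0$ for both detectors.

**Missed jumps.** Let $x$ be a jump point whose $s$ axis has direction $\theta\in[0,\pi)$, taken modulo $\pi$. By symmetry, assume that $e_\theta^\perp$ points to the $f_+$ side. We have $|\theta_j-\theta|\,r'\le\pi/\log n$. By (C.1), Lemma C.1(b) therefore applies to $v_{\theta_j}$ with $d=O(1/\log n)$. It gives $\bar R(\theta_j)\ge1+2\epsilon_1-o(1)$.

With probability tending to one, it follows that $\Gamma_jR_j(\theta_j)\ge1+\epsilon_1$ at all stages that are run. Since $t_*\to\infty$, the probability that the last probe includes this direction and fails to detect $x$ tends to zero. So the fixed detector misses $x$ with probability $o(1)$.

For the sequential detector, Girsanov's theorem and symmetry give

$$
P\{|W_t+t|<h(t)\text{ for some }t\}=Ee^{W_{T_h}-T_h/2}=E\mathcal L_{T_h}.
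$$

Outside this event, the path $W_t+t$ has no zero on the half-line where $h>0$. It tends to $+\infty$, so $W_t+t\ge h(t)$ on that half-line. By (C.5), the sum in (2.9) is at least $W_{j\Delta}+j\Delta$. Hence $\theta$ is retained through stage $J$, unless an alarm has already detected $x$. The probability of missing $x$ is at most $E\mathcal L_{T_h}+o(1)$.

**Cost.** The fixed detector uses $(1+o(1))(1+\epsilon)^2m_0\log m_0$ masks.

For the sequential detector, let $f$ and $x$ be arbitrary. If stage $j$ raises no alarm, then $V\le2V_0\le Cm_0$ outside a negligible event. By (C.2),

$$
\sum_{\theta\in S}R(\theta)^2\le CQm_0\le CM/Q^2 .
$$

So at most $CM/Q$ directions of $S$ have $|R(\theta)|>Q^{-1/2}$.

Let $\mu_j$ be the length of $A_j$ divided by $\pi$, with $\mu_j=0$ after an alarm. Applying (C.5) to a uniformly distributed $\theta$ gives

$$
E\mu_j\le P\big\{|W_{i\Delta}|\ge h(i\Delta)-2J\Delta Q^{-1/2}\text{ for }1\le i\le j\big\}+CJ/Q .
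$$

The probability on the right is at most $Ce^{-j\Delta/10}$, because $h(t)\ge t/2-C$. In particular, $E\mu_J=o(1/\log n)$.

Let $T_h^\Delta$ be the first time $j\Delta$, $j\ge1$, at which $|W_{j\Delta}|<h(j\Delta)$. Dominated convergence gives $\Delta\sum_{j<J}E\mu_j\le ET_h^\Delta+o(1)$. The expected number of masks is therefore at most

$$
\frac{m_1}2\Big\{\Delta\sum_{j=0}^{J-1}(E\mu_j+\eta)+t_*(E\mu_J+\eta)\Big\}+J+1\le(1+\epsilon)m_0\Big\{\frac{ET_h^\Delta}2+o(1)\Big\}.
$$

If $|W_t|<h(t)$, the same inequality holds on a short interval to the right of $t$. Hence $T_h^\Delta\to T_h$ as $\Delta\to0$. These times have uniformly exponential tails, so $ET_h^\Delta\to ET_h$.

**Completion of the proof.** For (i), run the fixed detector with probability $\min\{1,\tau/(1+\epsilon)^3\}$, and otherwise report no jump. The cost is eventually at most $\tau m_0\log m_0$, and $\alpha\to0$. Each jump point is missed with probability at most $\{1-\tau/(1+\epsilon)^3\}_++o(1)$.

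For (ii), Lemma A.2 provides a finite mixture of barriers for which the mean of $T_h$ is at most $2\tau/(1+\epsilon)^2$ and the mean of $\mathcal L_{T_h}$ is at most $\Pi(\tau/(1+\epsilon)^3)+\epsilon$. Draw $h$ from this mixture and take $\Delta$ small. The cost is eventually at most $\tau m_0$, and $\alpha\to0$. Each jump point is missed with probability at most $\Pi(\tau/(1+\epsilon)^3)+\epsilon+o(1)$.

In both cases, let $\epsilon\to0$ sufficiently slowly with $n$. The continuity of $\Pi$ and the lower bounds of Appendix B complete the proof of Theorem 3.1. ∎

## D Proof of Theorem 3.2

If $m/m_0$ is bounded along a subsequence and $\alpha\to0$, then (B.4) and (3.2) keep $\beta$ away from zero on that subsequence. This proves (i).

For (ii), use the units of Section 2.2 and put $p=L/\{8(L+B)\}\le1/16$. The difference of the two window averages has kernel $v=-\chi(s)U'(u)$, where $U(u)=(1-|u|/p)_+$ and $\chi$ is uniform on $|s|\le mp/20$. In Lemma C.1 we have $b_U=1/8$. So at a continuity point every direction has mean response at most $1/8+o(1)$ in absolute value.

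At a jump point, some trial direction is within $\pi/(2m)\le\pi/4$ of the $s$ axis. Since $(ma)^\gamma=o(a)$, Lemma C.1(b) applies to that direction with

$$
d=\frac{mp}{20}\tan\frac\pi{2m}+o(1)\le\frac p{10}+o(1),\qquad \iota\le\frac15+o(1).
$$

Its mean response is at least $1-1/80-1/5-1/8-o(1)>5/8$ in absolute value.

Every response is normal with variance at most $\sigma_0^2\|v\|_2^2=20m_0/(C_*mp^2)$. For large $n$, both bounds on the means are at distance at least $1/5$ from the threshold $3/8$. Hence $\alpha\le2me^{-cm/m_0}$ and $\beta\le e^{-cm/m_0}$, which proves (ii). ∎
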